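\documentclass[a4paper,11pt,fleqn]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\setlist[enumerate]{label={\rm(\roman*)},itemsep=0pt,topsep=2pt}
\setlist[itemize]{itemsep=0pt,topsep=2pt}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\pinf}{{+}\infty}
\newcommand{\weakly}{\rightharpoonup}
\newcommand{\psum}{\mathbin{\square}}
\newcommand{\scal}[2]{\langle{#1}\mid{#2}\rangle}
\newcommand{\menge}[2]{\big\{{#1}~\big|~{#2}\big\}}
\DeclareMathOperator{\gra}{gra}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\proj}{proj}
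\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\theoremstyle{definition}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\sffamily Irreducible Sums of Maximally Monotone Operators}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bfseries Abstract.}
The saddle form of B\`ui and Combettes merges the terms of a
structured monotone inclusion into one maximally monotone operator on
a larger space, with no qualification condition. We ask how far the
number of terms can be reduced if the space is left unchanged. In
finite dimension, every finite sum of maximally monotone operators is
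a sum of two. Our main result is that no reduction is possible in
general in infinite dimension: for every $m$, there are $m$ convex
functions whose subdifferentials add up to an operator that is not a
sum of $m-1$ maximally monotone operators. One version of the example
has at most single-valued terms, and another remains irreducible
under every single-valued perturbation. We also prove a nonlinear
counterpart of von Neumann's theorem on the domains of unbounded
operators. It characterizes the finite sums within a class of
representable operators, and shows that two terms suffice there.
Applications to parallel sums and to minimization are given.

\medskip
\noindent{\bfseries MSC.} 47H05, 47H04, 47B25, 49J53, 90C25.

\section{Introduction}
\label{sec:1}

Since the 1970 paper \cite{Rock70}, sums of maximally monotone
operators have been studied mostly in order to find qualification
conditions under which they are maximal. Splitting methods usually
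dispense with such conditions, and their scope has grown from the
two-operator model of \cite{Lion79} to models with any number of
terms. One of the most general is that of B\`ui and Combettes
\cite[Problem~1.1]{Bui22}. With one variable in a real Hilbert space
$\HH$ and identities as linear operators, it takes the form
\begin{equation}
\label{e:1}
\text{find}\;\:x\in\HH\;\:\text{such that}\;\:
s^*\in Ax+Cx+Qx+\sum_{k\in K}(B_k\psum D_k)x,
\end{equation}
where $A$, $B_k$, and $D_k$ are maximally monotone, $C$ is
cocoercive, and $Q$ is monotone and Lipschitzian. The choice
$D_k=N_{\{0\}}$ gives plain sums. The operator in \eqref{e:1} need not
be maximal. Nonetheless, \cite{Bui22} encodes it in a single maximally
monotone operator on a larger space, the saddle operator. Two points
seem not to have been examined:
\begin{itemize}
\item
Additional terms are convenient for computation, but it is not clear
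that they describe new problems. An inclusion with ten terms could
have the same solutions, for every $s^*$, as one with two terms.
\item
If terms can be merged, it is not clear that the space has to be
enlarged for that purpose.
\end{itemize}
Both points lead to the following question.

\begin{problem}
\label{prob:1}
Define the \emph{length} $\ell(T)$ of $T\colon\HH\to 2^{\HH}$ to be
the least integer $m\geq 1$ such that $T=A_1+\cdots+A_m$ for some
maximally monotone operators $A_i\colon\HH\to 2^{\HH}$, and set
$\ell(T)=\pinf$ if there is no such integer. Which finite values does
$\ell$ take? In particular, is every finite sum of maximally monotone
operators a sum of two?
\end{problem}

The new summands are not required to bear any relation to the
original ones. Our answer has three parts.
\begin{itemize}
\item
If $\HH$ is finite-dimensional, two terms always suffice
(Theorem~\ref{t:1}).
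\item
If $\HH$ is infinite-dimensional, every length occurs, already for
sums of subdifferentials of $\ell^1$ or Huber penalties
(Theorem~\ref{t:2}). This is our main result. In the $\ell^1$ case, no
single-valued operator, such as $C$ or $Q$ in \eqref{e:1}, can make up
for a missing term.
\item
Let $T$ be a nonmaximal representable operator with a maximally
monotone extension whose domain has an interior point. Then $T$ is a
finite sum if and only if $\dom T$ lies in the domain of an unbounded
self-adjoint operator, in which case $\ell(T)=2$ (Theorem~\ref{t:3}).
\end{itemize}

Operators of length $2$, that is, nonmaximal sums of two terms, are
classical; see \cite{Baus10} for examples built from differentiation
on $L^2(0,1)$. We are not aware of any operator previously shown to
have a finite length greater than $2$. The closest earlier results
are linear. Von Neumann \cite{Neum29} proved that, in a separable
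space, every unbounded self-adjoint operator has a unitarily
equivalent copy whose domain meets its own only at $0$; see
\cite{Arli20,Fill71} for developments. In the nonlinear theory,
nonmaximal sums have mainly been enlarged rather than described, as
in the study of the variational sum \cite{Atto94,Garc12}. The
decompositions of \cite{Aspl70,Borw07} concern the type of the
summands rather than their number. The minimal lifting theorems of
\cite{Mali23,Ryu20} bound the memory of algorithms that use the
resolvents of the given summands, and do not bear on the existence of
other summands.

In Section~\ref{sec:2}, we use saddle forms to obtain a two-term
representation, and we determine how a sum can fail to be maximal.
Problem~\ref{prob:1} is solved in Section~\ref{sec:3}. Parallel sums
and minimization problems are treated in Section~\ref{sec:4}. Known
facts and three lemmas are collected in Appendix~\ref{sec:A}.

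\medskip
\noindent{\bfseries Notation.}
We follow \cite{Livre1}. Throughout, $\HH\neq\{0\}$, $\GG$, and $\KK$
are real Hilbert spaces. Sums of operators are pointwise Minkowski
sums, $B\psum D=(B^{-1}+D^{-1})^{-1}$, and $N_C$ is the normal cone
operator of $C$. We set $q(x,x^*)=\scal{x}{x^*}$. Let
$A\colon\KK\to 2^{\KK}$ be monotone. Its resolvent is
$J_A=(\Id+A)^{-1}$. Its reflected resolvent $R_A=2J_A-\Id$ is the
nonexpansive operator on $\ran(\Id+A)$ which maps $x+x^*$ to $x-x^*$
for every $(x,x^*)\in\gra A$. Its Fitzpatrick function \cite{Fitz88}
is the lower semicontinuous convex function
\begin{equation}
\label{e:fitz}
F_A\colon z\mapsto q(z)-\inf_{w\in\gra A}q(z-w)
\end{equation}
on $\KK\oplus\KK$. A function $h\in\Gamma_0(\KK\oplus\KK)$
\emph{represents} $A$ if $h\geq q$ and $\gra A=\menge{z}{h(z)=q(z)}$,
in which case $A$ is \emph{representable} \cite{Mart05}.

\section{The saddle form of a sum}
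\label{sec:2}

We first isolate the property of the saddle operator that we need.

\begin{definition}
\label{d:1}
An operator $M\colon\HH\oplus\GG\to 2^{\HH\oplus\GG}$ \emph{lifts}
$T\colon\HH\to 2^{\HH}$ if
\begin{equation}
(\forall x\in\HH)(\forall x^*\in\HH)\quad
x^*\in Tx\;\;\Leftrightarrow\;\;
(\exists\,v\in\GG)\;\;(x^*,0)\in M(x,v).
\end{equation}
We say that $T$ \emph{has a saddle form} if it is lifted by a
maximally monotone operator.
\end{definition}

\begin{remark}\
\label{r:1}
\begin{enumerate}
\item
\label{r:1i}
The operator in \eqref{e:1} has a saddle form by
\cite[Definition~2.1 and Proposition~2.2(i)]{Bui22}. For a plain sum
$A_1+\cdots+A_m$, one can also use the Kuhn--Tucker operator
\cite{Bric11}
\[
(x,v_2,\ldots,v_m)\mapsto(A_1x+v_2+\cdots+v_m)\times
(A_2^{-1}v_2-x)\times\cdots\times(A_m^{-1}v_m-x),
\]
which is a maximally monotone operator plus a bounded skew one.
\item
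\label{r:1ii}
Given an operator on a direct sum, exchange input and output in one of
the factors. This yields a \emph{partial inverse} \cite{Spin83}. The
exchange is a linear bijection which preserves $q$, and it therefore
preserves maximal monotonicity. In particular, if $T$ has a saddle
form, so does $T^{-1}$.
\end{enumerate}
\end{remark}

The next result is a tool for our two positive theorems. It replaces
the auxiliary variable $v$ by a bound on its norm.

\begin{proposition}
\label{p:1}
Suppose that $T\colon\HH\to 2^{\HH}$ has a nonempty graph and is
lifted by a representable operator $M$ on $\HH\oplus\GG$. Then the
following hold:
\begin{enumerate}
\item
\label{p:1i}
There exists a maximally monotone operator $S$ on $\HH\oplus\RR$ such
that, for every $(x,x^*,\xi)\in\HH\times\HH\times\RR$,
\begin{equation}
\label{e:S}
(x^*,0)\in S(x,\xi)\;\;\Leftrightarrow\;\;(\exists\,v\in\GG)\;\;
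\big[\,\|v\|\leq\xi\;\:\text{and}\;\:(x^*,0)\in M(x,v)\,\big].
\end{equation}
\item
\label{p:1ii}
Suppose that $T$ has a maximally monotone extension $\widetilde{T}$
such that $\inte\dom\widetilde{T}\neq\varnothing$. Then one can take
$\inte\dom S\neq\varnothing$ in \ref{p:1i}.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $M_0$ be the monotone operator on $\HH\oplus\RR$ whose graph
consists of the points $((x,\xi),(x^*,0))$ which satisfy the
right-hand side of \eqref{e:S}. Let $h$ represent $M$ and set
\begin{equation}
h_0\big((x,\xi),(x^*,\xi^*)\big)=
\begin{cases}
\min_{\|v\|\leq\xi}h\big((x,v),(x^*,0)\big),
&\text{if}\;\:\xi\geq 0\;\:\text{and}\;\:\xi^*=0;\\
\pinf,&\text{otherwise}.
\end{cases}
\end{equation}
This function is convex. Since closed balls are weakly compact, the
minimum is attained and $h_0$ is lower semicontinuous. Hence $h_0$
represents $M_0$. Set $E=\ran(\Id+M_0)$. For every $(p,\xi)\in E$, we
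have $\xi\geq 0$ and the last component of $R_{M_0}(p,\xi)$ is $\xi$.
It is enough to find a nonexpansive
$F=(F_1,F_2)\colon\HH\oplus\RR\to\HH\oplus\RR$ such that
\begin{equation}
\label{e:F}
F|_E=R_{M_0}\quad\text{and}\quad
\big[\,F_2(p,\xi)=\xi\;\Rightarrow\;(p,\xi)\in E\,\big].
\end{equation}
Indeed, Fact~\ref{f:1}\ref{f:minty} then provides a maximally
monotone $S$ such that $R_S=F$. The inclusion $(x^*,0)\in S(x,\xi)$
means that $F(x+x^*,\xi)=(x-x^*,\xi)$ which, by \eqref{e:F}, is
equivalent to $(x^*,0)\in M_0(x,\xi)$.

\ref{p:1i}:
Lemma~\ref{l:ext} yields a nonexpansive
$(G,\gamma,\rho)\colon\HH\oplus\RR\to\HH\oplus\RR\oplus\RR$ such that
$(G,\gamma)|_E=R_{M_0}$ and $\rho^{-1}(\{0\})=E$. There exists
$p_0\in\HH$ such that $(p_0,\eta)\in E$ for all large $\eta$. For
such $\eta$ and every $(p,\xi)$,
\begin{equation}
|\eta-\gamma(p,\xi)|^2\leq\|p_0-p\|^2+|\eta-\xi|^2.
\end{equation}
Letting $\eta\to\pinf$, we obtain $\gamma(p,\xi)\geq\xi$. Hence the
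nonexpansive operator $F=(G,\sqrt{\gamma^2+\rho^2})$ satisfies
\eqref{e:F}.

\ref{p:1ii}:
The operator $F'\colon(p,\xi)\mapsto(R_{\widetilde{T}}\,p,\xi)$ agrees
with $R_{M_0}$ on $E$. Therefore $(F+F')/2$ also satisfies
\eqref{e:F}. The resolvent of the associated $S$ is the average of two
resolvents, one of which has range $\dom\widetilde{T}\times\RR$. By
Fact~\ref{f:1}\ref{f:bh}, $\dom S=\ran J_S$ has an interior point.
\end{proof}

\begin{proposition}
\label{p:2}
Suppose that $T\colon\HH\to 2^{\HH}$ has a saddle form and that
$T=T+N_P$ for some closed affine hyperplane $P$. Then $T=A+N_P$ for
some maximally monotone $A\colon\HH\to 2^{\HH}$.
\end{proposition}
\begin{proof}
If $\gra T=\varnothing$, take $A=N_{\{a\}}$ with $a\notin P$.
Otherwise, translate so that $P=\{u\}^\perp$, where $\|u\|=1$, and
define $T_0\colon P\to 2^P\colon x\mapsto P\cap Tx$. Then
$\dom T\subset P$ and $(\forall x\in P)$ $Tx=T_0x+\RR u$. Let $M$ be a
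maximally monotone operator on $\HH\oplus\GG$ which lifts $T$. Viewed
as an operator on $P\oplus(\RR u\oplus\GG)$, it lifts $T_0$. By
Proposition~\ref{p:1}\ref{p:1i}, $T_0$ is lifted by a maximally
monotone $S$ on $P\oplus\RR$. Define a partial inverse $A$ of $S$ by
\begin{equation}
x^*+\xi u\in A(x+\xi^*u)\;\;\Leftrightarrow\;\;
(x^*,\xi^*)\in S(x,\xi).
\end{equation}
Then $A$ is maximally monotone and $(\forall x\in P)$
$Ax+N_Px=T_0x+\RR u=Tx$.
\end{proof}

\begin{definition}
\label{d:2}
A set $E\subset\HH$ is \emph{thin} if there exists an orthonormal
sequence $(e_n)_{n\geq 1}$ in $\HH$ such that $(\forall x\in E)$
$\sum_{n\geq 1}n^2|\scal{x}{e_n}|^2<\pinf$.
\end{definition}

Equivalently, $E$ lies in the domain of an unbounded self-adjoint
operator $\Lambda$. In one direction, take
$\Lambda=\sum_{n}n\scal{\cdot}{e_n}e_n$. In the other, take unit
vectors $e_n$ in mutually orthogonal spectral subspaces on which
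$|\Lambda|\geq 2^n$, so that $|\scal{x}{e_n}|\leq 2^{-n}\|\Lambda x\|$.

\begin{proposition}
\label{p:3}
Suppose that $T\colon\HH\to 2^{\HH}$ has a nonempty graph and that
$1<\ell(T)<\pinf$. Then one of the following holds:
\begin{enumerate}[label={\rm[\alph*]}]
\item
\label{p:3a}
$T=T+N_P$ for some closed affine hyperplane $P$.
\item
\label{p:3b}
$\dom T$ is thin.
\end{enumerate}
\end{proposition}
\begin{proof}
Both properties persist when an operator is added to $T$. By
considering the first partial sum which is not maximal, we may
therefore assume that $T=A+B$, where $A$ and $B$ are maximally
monotone. Fix $x_0\in\dom T$, $a_0\in Ax_0$, $b_0\in Bx_0$, and
$\eta>\max\{\|x_0\|,\|a_0\|,\|b_0\|,\scal{x_0}{a_0},\scal{x_0}{b_0}\}$.
Set
\begin{equation}
C_A=\menge{x\in\HH}{(\exists\,x^*\in\HH)\;
\max\{\|x\|,\|x^*\|,F_A(x,x^*)\}\leq\eta},
\end{equation}
define $C_B$ likewise, and set $C=C_A-C_B$. These sets are convex and
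weakly compact, and $x_0\in C_A\cap C_B$. By convexity of $F_A$ and
$F_B$,
\begin{equation}
\label{e:abs}
(\forall x\in\dom A)(\forall y\in\dom B)(\exists\,\lambda>0)\quad
\lambda(x-x_0)\in C\;\:\text{and}\;\:\lambda(x_0-y)\in C.
\end{equation}
Since $T$ is not maximal, Fact~\ref{f:1}\ref{f:sum} gives
$0\notin\inte C$. Separating $C$ from points that tend to $0$, we
obtain unit vectors $(u_n)_{n\in\NN}$ such that
$\sup\scal{C}{u_n}\to 0$. We may assume that $u_n\weakly u$.

Suppose that $u\neq 0$ and set $P=x_0+\{u\}^\perp$. By \eqref{e:abs},
$\scal{\cdot-x_0}{u}$ is nonpositive on $\dom A$ and nonnegative on
$\dom B$. Hence $\dom T\subset P$. By maximality, for every
$x\in\dom T$ and every $\lambda\geq 0$, we have $Ax+\lambda u\subset Ax$
and $Bx-\lambda u\subset Bx$. This gives \ref{p:3a}.

Suppose that $u=0$. After passing to a subsequence, Gram--Schmidt
orthogonalization yields an orthonormal sequence $(e_n)_{n\geq 1}$ in
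$\{x_0\}^\perp$ such that $\|e_n-u_n\|\leq 2^{-n}$ and
$\sup\scal{C}{u_n}\leq 2^{-n}$. Let $x\in\dom T$ and apply
\eqref{e:abs} with $y=x$. Then
$|\scal{x}{e_n}|=|\scal{x-x_0}{e_n}|\leq 2^{-n}(1/\lambda+\|x-x_0\|)$,
which gives \ref{p:3b}.
\end{proof}

\section{The length of a sum}
\label{sec:3}

In finite dimension, the results of Section~\ref{sec:2} settle
Problem~\ref{prob:1}.

\begin{theorem}
\label{t:1}
Suppose that $\HH$ is finite-dimensional and let $T$ be a finite sum
of maximally monotone operators on $\HH$. Then $T$ is maximally
monotone, or $T=A+N_P$ for some maximally monotone $A$ and some affine
hyperplane $P$. In particular, $\ell(T)\leq 2$.
\end{theorem}
\begin{proof}
Suppose that $T$ is not maximal. Then $T=T+N_P$ for some hyperplane
$P$. This is clear if $\gra T=\varnothing$, and it follows otherwise
from Proposition~\ref{p:3}, as $\HH$ has no thin subsets. Now apply
Remark~\ref{r:1}\ref{r:1i} and Proposition~\ref{p:2}.
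\end{proof}

We turn to infinite dimension. In the following example, the terms of
the sum have large components along certain directions $g_n$, and
these components can cancel. The domain of the sum records whether
each of the $m$ sequences of components is square summable. We shall
see that, with only $m-1$ terms, some cancellation goes undetected.

\begin{example}
\label{ex:1}
Suppose that $\HH$ is infinite-dimensional, let $m\geq 2$ be an
integer, and let $\delta\in\left[0,1\right[$. For $n\geq 1$ and
$i\in\{1,\ldots,m\}$, let $K_{n,i}$ be pairwise disjoint sets with
$2^n$ elements. Set $K_n=\bigcup_{i=1}^mK_{n,i}$ and
$K=\bigcup_{n\geq 1}K_n$. Choose vectors $(g_n)_{n\geq 1}$ and
$(e_k)_{k\in K}$ which together form an orthonormal family. For every
$n\geq 1$ and every $k\in K_n$, set
\begin{equation}
u_k=2^{-n}(g_n+e_k),\quad\delta_k=4^{-n}\delta,\quad\text{and}\quad
\phi_k\colon\RR\to\RR\colon
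\xi\mapsto\max_{|\sigma|\leq 1}\big(\sigma\xi-\delta_k\sigma^2/2\big).
\end{equation}
Thus $\phi_k$ is the absolute value if $\delta=0$, and a Huber function
if $\delta>0$. In both cases $\phi_k\geq\phi_k(0)=0$,
$\ran\partial\phi_k=[-1,1]$, and $\partial\phi_k(\xi)=\{\sign\xi\}$
when $|\xi|>\delta_k$. Define
\begin{equation}
\label{e:T}
T=\sum_{i=1}^m\partial f_i,\quad\text{where}\quad
\Gamma_0(\HH)\ni f_i\colon
x\mapsto\sum_{n\geq 1}\sum_{k\in K_{n,i}}\phi_k\big(\scal{x}{u_k}\big).
\end{equation}
\end{example}

\begin{theorem}
\label{t:2}
In the setting of Example~\ref{ex:1}, the following hold:
\begin{enumerate}
\item
\label{t:2i}
$\ell(T)=m$. If $\delta>0$, the operators
$(\partial f_i)_{1\leq i\leq m}$ are at most single-valued.
\item
\label{t:2ii}
Suppose that $\delta=0$ and let $Q\colon\HH\to\HH$ be arbitrary. Then
$\ell(T+Q)\geq m$.
\end{enumerate}
\end{theorem}
\begin{proof}
We begin with three steps which are common to both assertions.

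\emph{Step 1: description of $T$.}
Let $\HH_n$ be the span of $g_n$ and $(e_k)_{k\in K_n}$. These
subspaces are mutually orthogonal and, for every $J\subset K_n$ and
every $\sigma\in\RR^J$,
\begin{equation}
\label{e:norm}
\bigg\|\sum_{k\in J}\sigma_ku_k\bigg\|^2
=\bigg|2^{-n}\sum_{k\in J}\sigma_k\bigg|^2
+4^{-n}\sum_{k\in J}\sigma_k^2.
\end{equation}
If $\sigma\in[-1,1]^J$, the last term is at most $2^{-n}m$. The $n$th
term of $f_i(x)$ depends only on $\proj_{\HH_n}x$. Therefore
$x^*\in\partial f_i(x)$ if and only if $x^*=\sum_nx_n^*$, where
$x_n^*\in\HH_n$ is a subgradient of the $n$th term at $x$. For
necessity, perturb $x$ in one $\HH_n$, or orthogonally to all of them.
For sufficiency, add up the subgradient inequalities; at the point $0$
they show that $f_i(x)<\pinf$. This proves the second claim in
\ref{t:2i}. In view of \eqref{e:norm}, it also shows that $Tx$ is the
set of all vectors $\sum_n\sum_{k\in K_n}\sigma_ku_k$ such that
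\begin{equation}
\label{e:Tx}
(\forall k\in K)\;\;\sigma_k\in\partial\phi_k\big(\scal{x}{u_k}\big)
\quad\text{and}\quad
\sum_{n\geq 1}\sum_{i=1}^m
\bigg|2^{-n}\sum_{k\in K_{n,i}}\sigma_k\bigg|^2<\pinf.
\end{equation}
In particular, $\ran T$ is contained in the vector subspace
\begin{equation}
\label{e:Y}
Y=\bigg\{x^*\in\HH~\bigg|~\sum_{n\geq 1}\sum_{i=1}^m
\bigg|\sum_{k\in K_{n,i}}\scal{x^*}{e_k}\bigg|^2<\pinf\bigg\}.
\end{equation}

\emph{Step 2: a uniform bound.}
Set $Q=0$ in case \ref{t:2i}, and assume that $\ell(T+Q)<m$. Adding
zero operators if necessary, we obtain maximally monotone operators
$(B_j)_{1\leq j\leq m-1}$ such that
\begin{equation}
\label{e:dec}
T+Q=B_1+\cdots+B_{m-1}.
\end{equation}
At a point where $T$ takes exactly one value, so does each $B_j$. Give
$[-3,3]^K$ the product topology and define the continuous mapping
\begin{equation}
p\colon[-3,3]^K\to\HH\colon
\lambda\mapsto\sum_{n\geq 1}2^{-n}\sum_{k\in K_n}\lambda_ke_k.
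\end{equation}
Note that $\scal{p(\lambda)}{u_k}=4^{-n}\lambda_k$ for $k\in K_n$. Fix
$\varepsilon\in\{-1,1\}^K$ with zero sum on every $K_{n,i}$. Let
$\Omega$ be the set of all $\lambda\in[-3,3]^K$ such that
\begin{equation}
(\forall n\geq 1)\quad
\min_{k\in K_n}\varepsilon_k\lambda_k>\delta\quad\text{or}\quad
\max_{k\in K_n}\varepsilon_k\lambda_k<-\delta.
\end{equation}
It is a nonempty $G_\delta$ subset of a compact metrizable space,
hence a Baire space. By \eqref{e:Tx}, $T$ takes exactly one value at
each point of $p(\Omega)$. By Fact~\ref{f:1}\ref{f:closed}, the sets
$\menge{\lambda\in\Omega}{\max_j\|B_jp(\lambda)\|\leq\mu}$,
$\mu\in\NN$, are closed in $\Omega$. Since they cover $\Omega$, one of
them has an interior point $\overline{\lambda}$. Thus there exist
$\mu\in\NN$ and $n_0\in\NN$ such that
\begin{equation}
\label{e:baire}
\big[\,\lambda\in\Omega\;\:\text{and}\;\:
\lambda=\overline{\lambda}\;\:\text{on}\;\:K_1\cup\cdots\cup K_{n_0}\,\big]
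\quad\Rightarrow\quad\max_j\|B_jp(\lambda)\|\leq\mu.
\end{equation}
For every integer $r>n_0$, set $J_r=K_{n_0+1}\cup\cdots\cup K_r$. We
write $p_r(\lambda)$ for the image under $p$ of the family which
equals $\lambda$ on $J_r$ and $\overline{\lambda}$ elsewhere.

\emph{Step 3: choice of signs.}
Say that a family of signs is \emph{unbalanced on $K_n$} if it equals
$1$ throughout one of the sets $K_{n,1},\ldots,K_{n,m}$. Let numbers
$\theta_{j,k}\in[0,1]$ be given for $1\leq j\leq m-1$ and $k\in K_n$.
Lemma~\ref{l:round} provides $\tau\in\{-1,1\}^{K_n}$ which is
unbalanced on $K_n$ and satisfies
$\max_j|\sum_{k\in K_n}\theta_{j,k}\tau_k|\leq m$. If $\tau$ is chosen
in this way on each $K_n\subset J_r$, then \eqref{e:norm} gives, for
every $j$,
\begin{equation}
\label{e:small}
\bigg\|\sum_{k\in J_r}\theta_{j,k}\tau_ku_k\bigg\|^2
\leq\sum_{n\geq 1}\big(4^{-n}m^2+2^{-n}m\big)\leq m^2.
\end{equation}

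\ref{t:2i}:
Let $V$ be the subspace of vectors which are orthogonal to all but
finitely many of the $u_k$. It contains each $\HH_n$ as well as
$\bigcap_n\HH_n^\perp$, and it is therefore dense. Set
\begin{equation}
O=\menge{x\in p(\overline{\lambda})+V}
{(\forall k\in K)\;|\scal{x}{u_k}|>\delta_k}
\quad\text{and}\quad\sigma_k(x)=\sign\scal{x}{u_k}.
\end{equation}
For $x\in O$, the family $\sigma(x)$ differs from
$\overline{\sigma}=\sigma(p(\overline{\lambda}))$ at finitely many
indices. By \eqref{e:Tx}, $Tx$ is then the single point
$\sum_n\sum_{k\in K_n}\sigma_k(x)u_k$. Hence the operators $B_j$ are
single-valued on $O$. As they are monotone and add up to $T$, each of
them satisfies \eqref{e:two}. Lemma~\ref{l:rigid} yields affine
mappings $a_j$ and numbers $\theta_{j,k}\in[0,1]$ such that
\begin{equation}
\label{e:Bj}
(\forall x\in O)\quad B_jx=a_j(x)+
\sum_{k\in K}\theta_{j,k}\big(\sigma_k(x)-\overline{\sigma}_k\big)u_k.
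\end{equation}
Choose $\tau$ on every $K_n$ as in Step~3, and let $r>n_0$. The points
$p_r(\tau)$, $p_r(\tau+2\varepsilon)$, and $p_r(\tau-2\varepsilon)$
lie in $O$, and the first is the midpoint of the other two. Their
signs agree off $J_r$, and on $J_r$ they are $\tau$, $\varepsilon$,
and $-\varepsilon$, respectively. Thus \eqref{e:Bj} gives
\begin{equation}
B_jp_r(\tau)=\frac{B_jp_r(\tau+2\varepsilon)+B_jp_r(\tau-2\varepsilon)}{2}
+\sum_{k\in J_r}\theta_{j,k}\tau_ku_k.
\end{equation}
Since $\delta<1$, \eqref{e:baire} applies to the points
$p_r(\tau\pm 2\varepsilon)$. Together with \eqref{e:small}, this yields
$\|B_jp_r(\tau)\|\leq\mu+m$. As $r\to\pinf$, $p_r(\tau)$ converges
strongly to a point $x$ such that $\scal{x}{u_k}=4^{-n}\tau_k$ for
every $n>n_0$ and every $k\in K_n$. By Fact~\ref{f:1}\ref{f:closed},
$x\in\bigcap_j\dom B_j=\dom T$. However, $\tau$ is unbalanced on every
$K_n$, so that the series in \eqref{e:Tx} diverges at $x$. This
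contradiction shows that $\ell(T)\geq m$, and \eqref{e:T} gives
$\ell(T)\leq m$.

\ref{t:2ii}:
Fix $r>n_0$ and set $y_r=p_r(0)$. By \eqref{e:Tx} and \eqref{e:dec},
$\sum_jB_jy_r$ is a translate of the parallelotope
$Z=\sum_{k\in J_r}[-1,1]u_k$. The sets $B_jy_r$ are therefore nonempty,
convex, and compact. Let $O$ be the set of all $v\in\HH$ such that
$\sigma_k(v)=\sign\scal{v}{u_k}\neq 0$ for every $k\in J_r$. For
$v\in O$, the unique maximizer of $\scal{v}{\cdot}$ over $Z$ is
$\sum_{k\in J_r}\sigma_k(v)u_k$. Hence $\scal{v}{\cdot}$ has a unique
maximizer $b_jv$ over each $B_jy_r$, and
\begin{equation}
\label{e:vert}
\sum_{j=1}^{m-1}b_jv-\sum_{k\in J_r}\sigma_k(v)u_k
\quad\text{does not depend on}\;\:v\in O.
\end{equation}
Each $b_j$ is monotone, and it thus satisfies \eqref{e:two}. We apply
Lemma~\ref{l:rigid} with $V=\HH$ and $J=J_r$. The affine part is
bounded on the open cone $O$, hence constant. We obtain $c_j\in\HH$
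and $\theta_{j,k}\in[0,1]$, which depend on $r$, such that
\begin{equation}
\label{e:bj}
(\forall v\in O)\quad
b_jv=c_j+\sum_{k\in J_r}\theta_{j,k}\sigma_k(v)u_k.
\end{equation}
Take $v=p_r(\varepsilon)-y_r\in O$. For $0<|t|\leq 1$, \eqref{e:baire}
applies to $y_r+tv=p_r(t\varepsilon)$. Let $z$ be a weak sequential
cluster point of $B_j(y_r+tv)$ as $t\downarrow 0$. Then
$\|z\|\leq\mu$ and $z\in B_jy_r$. By monotonicity,
$\scal{v}{z-w}\geq 0$ for every $w\in B_jy_r$, that is, $z=b_jv$.
Likewise $\|b_j(-v)\|\leq\mu$, and therefore
$\|c_j\|=\|b_jv+b_j(-v)\|/2\leq\mu$.

Now choose $\tau^r$ on $J_r$ as in Step~3 and set
$z_{j,r}^\pm=b_j(\pm\sum_{k\in J_r}\tau_k^re_k)\in B_jy_r$. By
\eqref{e:bj}, \eqref{e:small}, and \eqref{e:vert},
\begin{equation}
\label{e:zpm}
\|z_{j,r}^\pm\|\leq\mu+m\quad\text{and}\quad
\sum_{j=1}^{m-1}\big(z_{j,r}^+-z_{j,r}^-\big)
=2\sum_{k\in J_r}\tau_k^ru_k.
\end{equation}
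As $r\to\pinf$, $y_r$ converges strongly to some $y\in\HH$. Along a
subsequence, $z_{j,r}^\pm\weakly z_j^\pm\in B_jy$ for every $j$, and
$\tau^r$ converges pointwise to a family $\tau$ which is unbalanced on
$K_n$ for every $n>n_0$. Set $z=\sum_j(z_j^+-z_j^-)$. By
\eqref{e:dec}, $z\in Ty-Ty\subset Y$. On the other hand,
\eqref{e:zpm} gives $\scal{z}{e_k}=2^{1-n}\tau_k$ for $n>n_0$ and
$k\in K_n$. Thus, for every $n>n_0$, there exists $i$ such that
$\sum_{k\in K_{n,i}}\scal{z}{e_k}=2$. This contradicts \eqref{e:Y}.
\end{proof}

The proof of Theorem~\ref{t:2} exploits points that are missing from
the graph of $T$ but are forced into every shorter sum by a limit
process. Next, we describe a class of operators with closed graphs in
which the finite sums can be recognized from their domains and two
terms suffice.

\begin{theorem}
\label{t:3}
Let $T\colon\HH\to 2^{\HH}$ be representable, with a nonempty graph.
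Suppose that $T$ has a maximally monotone extension
$\widetilde{T}\neq T$ such that $\inte\dom\widetilde{T}\neq\varnothing$.
Then the following are equivalent:
\begin{enumerate}
\item
\label{t:3i}
$\ell(T)<\pinf$.
\item
\label{t:3ii}
$\dom T$ is thin.
\item
\label{t:3iii}
$T=A+B$, where $A$ and $B$ are maximally monotone and $B$ is a densely
defined skew linear operator.
\end{enumerate}
\end{theorem}
\begin{proof}
\ref{t:3i}$\Rightarrow$\ref{t:3ii}:
If $T=T+N_P$ for a hyperplane $P$, then every monotone extension of
$T$ has its domain in $P$. This is excluded, and Proposition~\ref{p:3}
gives the claim.

\ref{t:3ii}$\Rightarrow$\ref{t:3iii}:
We encode $T$ in a nonlinear boundary condition for a copy of the
differentiation operator. By Proposition~\ref{p:1} with $\GG=\{0\}$,
there exists a maximally monotone $S$ on $\HH\oplus\RR$ such that
$\inte\dom S\neq\varnothing$ and
\begin{equation}
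\label{e:S2}
(x^*,0)\in S(x,\xi)\;\;\Leftrightarrow\;\;
\big[\,x^*\in Tx\;\:\text{and}\;\:\xi\geq 0\,\big].
\end{equation}
Let $(e_n)_{n\geq 1}$ be as in Definition~\ref{d:2} for $E=\dom T$ and
define
\begin{equation}
U\colon\HH\to L^2(0,1)\colon
x\mapsto\sum_{n\geq 1}\scal{x}{e_n}\sqrt{2}\sin(n\pi\,\cdot).
\end{equation}
Then $UU^*=\Id$. Set $V=U^{-1}(H^1(0,1))$. For $x\in V$ and $w=Ux$,
set
\begin{equation}
Wx=U^*w',\quad\alpha(x)=\frac{w(1)+w(0)}{2},\quad\text{and}\quad
\beta(x)=w(1)-w(0),
\end{equation}
so that
\begin{equation}
\label{e:green}
\scal{x}{Wx}=\int_0^1ww'=\alpha(x)\beta(x).
\end{equation}
The linear mapping $(\alpha,\beta)\colon V\to\RR^2$ is surjective. Its
kernel $V_0=U^{-1}(H_0^1(0,1))$ contains $\dom T$. It also contains
$\ker U$ and every $e_n$, and it is therefore dense in $\HH$.

Let $B$ be the restriction of $-W$ to $\ker\beta$. It is skew by
\eqref{e:green}. Given $y\in\HH$, the problem $w-w'=Uy$, $w(0)=w(1)$,
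has a solution $w\in H^1(0,1)$, and $x=y+U^*w'$ satisfies $Ux=w$ and
$x+Bx=y$. Hence $B$ is maximally monotone. Next, define a linear
operator $D$ on $\HH\oplus\RR$ by
\begin{equation}
\gra D=\menge{\big((x,\alpha(x)),(Wx,-\beta(x))\big)}{x\in V}.
\end{equation}
It is monotone by \eqref{e:green}. Given $(y,\eta)\in\HH\oplus\RR$, the
problem $w+w'=Uy$, $3w(0)-w(1)=2\eta$, has a solution $w\in H^1(0,1)$,
and $x=y-U^*w'$ satisfies $x+Wx=y$ and $\alpha(x)-\beta(x)=\eta$. Hence
$D$ is maximally monotone.

Take $(x_1,\xi_1)\in\inte\dom S$. By Fact~\ref{f:1}\ref{f:int}, this
point has an open neighborhood $O\subset\dom S$ on which $S$ is
bounded. For every $\eta\in\RR$, the set
$\menge{x\in V}{\alpha(x)=\xi_1,\;\beta(x)=\eta}$ is a translate of
$V_0$, and it thus contains a point $x$ such that $(x,\xi_1)\in O$.
This has two consequences. First, $S+D$ is maximally monotone by
Fact~\ref{f:1}\ref{f:sum}. Second, taking $|\eta|$ large, we see that
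the last components of the points in $\ran(S+D)$ take both signs. They
also take the value $0$, by \eqref{e:S2} and because
$\varnothing\neq\dom T\subset V_0$. Let $M$ be the partial inverse of
$S+D$ in the last variable and let $L\colon x\mapsto(x,0)$. Then
$\bigcup_{\lambda>0}\lambda(\ran L-\dom M)=\HH\oplus\RR$, and
Fact~\ref{f:1}\ref{f:comp} shows that $A=L^*ML$ is maximally monotone.
Explicitly,
\begin{equation}
a\in Ax\;\;\Leftrightarrow\;\;\big[\,x\in V\;\:\text{and}\;\:
\big(a-Wx,\beta(x)\big)\in S\big(x,\alpha(x)\big)\,\big].
\end{equation}
Consequently, $x^*\in Ax+Bx$ if and only if $x\in\ker\beta$ and
$(x^*,0)\in S(x,\alpha(x))$. By \eqref{e:S2} and the inclusion
$\dom T\subset V_0$, this is equivalent to $x^*\in Tx$.

\ref{t:3iii}$\Rightarrow$\ref{t:3i}: Clear.
\end{proof}

\begin{example}
\label{ex:2}
Let $E\neq\HH$ be a nonempty closed set, with distance function $d_E$.
The restriction $\Id|_E$ is represented by the function which equals
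$\pinf$ if $x^*\neq x$, and
\begin{equation}
\sup_{y\in\HH}\big(2\scal{x}{y}-\|y\|^2+d_E^2(y)\big)
=\|x\|^2+\sup_{y\in\HH}\big(d_E^2(y)-\|x-y\|^2\big)
\end{equation}
if $x^*=x$. Hence $\ell(\Id|_E)=2$ if $E$ is thin, and
$\ell(\Id|_E)=\pinf$ otherwise. In infinite dimension, compact sets
are thin, since an orthonormal sequence tends weakly to $0$ uniformly
on them. For instance, the identity on a Cantor set is then a sum of
two maximally monotone operators.
\end{example}

\begin{remark}
\label{r:2}
We close this section with comments on the scope of these results.
\begin{enumerate}
\item
Theorem~\ref{t:2} depends on the space being fixed. If $T$ is a finite
sum, so is the operator $(x,\xi)\mapsto Tx\times N_{\{0\}}\xi$ on
$\HH\oplus\RR$, and its length is at most $2$ by
Proposition~\ref{p:2}. Merging terms thus requires a larger space in
general, but one additional dimension is enough.
\item
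Theorem~\ref{t:2} has no analogue for m-accretive linear operators
$(A_i)_{1\leq i\leq m}$ on a complex Hilbert space whose sum $T$ is
densely defined. Indeed, the form $\sum_i\|A_ix\|^2$ is closed, so
that $\dom T=\dom\Lambda$ for some self-adjoint $\Lambda$. Let $A$ be
a maximally monotone extension of $T+\mathrm{i}\Lambda$. Testing
monotonicity along the lines in $\dom T$ shows that
$Ax=\{Tx+\mathrm{i}\Lambda x\}$ for $x\in\dom T$. Hence
$T=A+(-\mathrm{i}\Lambda)$.
\item
Theorem~\ref{t:3} does not describe all finite sums. We do not know
whether a representable operator can have a finite length greater than
$2$ when the interiority assumption is dropped.
\end{enumerate}
\end{remark}

\section{Applications}
\label{sec:4}

\subsection{Application to parallel sums}

Inversion exchanges sums and parallel sums. It turns
Proposition~\ref{p:2} into the following statement: if $T$ has a
saddle form and $d\neq 0$, then
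\begin{equation}
\label{e:par}
\big[\,\ran T\subset\{d\}^\perp\;\:\text{and}\;\:
(\forall t\in\RR)\;T(\cdot+td)=T\,\big]\quad\Rightarrow\quad
T=B\psum N_{\RR d}
\end{equation}
for some maximally monotone $B$.

\begin{corollary}
\label{c:1}
Let $m\geq 2$ be an integer. Then the following hold:
\begin{enumerate}
\item
\label{c:1i}
If $\HH$ is finite-dimensional, every parallel sum of $m$ maximally
monotone operators is a parallel sum of two.
\item
\label{c:1ii}
If $\HH$ is infinite-dimensional, some parallel sum of $m$ maximally
monotone operators is not a parallel sum of fewer.
\item
\label{c:1iii}
If $\HH$ is infinite-dimensional, there exist maximally monotone
operators $B$ and $D$ such that $\ell(B\psum D)=m$.
\end{enumerate}
\end{corollary}
\begin{proof}
\ref{c:1i}\&\ref{c:1ii}: Take inverses in Theorems~\ref{t:1} and
\ref{t:2}.

\ref{c:1iii}: In Example~\ref{ex:1}, the vector
$d=g_1-\sum_{k\in K_1}e_k$ is orthogonal to every $u_k$. Hence
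\eqref{e:par} applies to $T$, by \eqref{e:Tx}.
\end{proof}

A single parallel sum can therefore stand for arbitrarily many
additions. When both operations are present, as in \eqref{e:1}, the
number of terms cannot be bounded even in the Euclidean plane.

\begin{proposition}
\label{p:4}
Suppose that $2\leq\dim\HH<\pinf$ and let $m\geq 2$. Then some sum of
$m$ parallel sums of two maximally monotone operators is not of the
form $A+\sum_{k=1}^{m-1}B_k\psum D_k$ with $A$, $B_k$, and $D_k$
maximally monotone.
\end{proposition}
\begin{proof}
Let $d_1,\ldots,d_m$ be pairwise noncollinear unit vectors, let $P_i$
be the projector onto $\{d_i\}^\perp$, and set
$Z_i=\menge{x\in\HH}{\|P_ix\|<1}$. Let $T_i$ be the restriction of
$P_i$ to $\HH\smallsetminus Z_i$. It is the direct sum of the zero
operator on $\RR d_i$ and of an operator as in Example~\ref{ex:2}, and
it is thus representable. By Proposition~\ref{p:1}\ref{p:1i} and
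\eqref{e:par}, $T_i$ is a parallel sum of two maximally monotone
operators. Set $T=\sum_iT_i$ and
$Z=\bigcup_iZ_i=\HH\smallsetminus\dom T$. A line which is not parallel
to $d_i$ meets $Z_i$ in a bounded set. Hence $\conv\dom T=\HH$, and
every line contained in $Z$ is parallel to some $d_i$ and contained in
$Z_i$.

Assume that $T=A+\sum_{k=1}^{m-1}B_k\psum D_k$. By
Fact~\ref{f:1}\ref{f:int}, every maximal term has domain $\HH$. If
$B_k\psum D_k$ is not maximal, Proposition~\ref{p:3} applied to
$B_k^{-1}+D_k^{-1}$ shows that $\dom(B_k\psum D_k)$ is invariant under
the translations along some line. Thus $Z$ is a union of lines with at
most $m-1$ directions, and it is therefore covered by $m-1$ of the sets
$Z_i$. This is impossible since, for large $t$, the point $td_i$ lies
in $Z_i$ only.
\end{proof}

\subsection{Application to minimization}

Let $(f_i)_{1\leq i\leq m}$ be functions in $\Gamma_0(\HH)$ whose sum
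is proper. For every $s^*\in\HH$, the problem
\begin{equation}
\label{e:min}
\underset{x\in\HH}{\text{minimize}}\;\;
\frac{1}{2}\|x-s^*\|^2+\sum_{i=1}^mf_i(x)
\end{equation}
has a unique solution. It has a Kuhn--Tucker point, as required in
\cite[Section~4.2]{Bui22}, exactly when
$s^*\in\ran(\Id+\sum_i\partial f_i)$. This set depends on how the
objective is split, and it can reveal the number of terms.

\begin{corollary}
\label{c:2}
Let $(f_i)_{1\leq i\leq m}$ be as in Example~\ref{ex:1} and let
$(h_j)_{1\leq j\leq m-1}$ be functions in $\Gamma_0(\HH)$ such that
$\sum_jh_j=\sum_if_i$. Then
$\ran(\Id+\sum_j\partial h_j)\neq\ran(\Id+\sum_i\partial f_i)$.
\end{corollary}
\begin{proof}
The graphs of $\sum_j\partial h_j$ and $\sum_i\partial f_i$ lie in that
of $\partial(\sum_if_i)$, on which $(x,x^*)\mapsto x+x^*$ is
injective. Equality of the ranges would therefore give
$\sum_j\partial h_j=\sum_i\partial f_i$, contrary to
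Theorem~\ref{t:2}\ref{t:2i}.
\end{proof}

\appendix
\section{Appendix}
\label{sec:A}

Items \ref{f:closed}--\ref{f:bh} below can be found in
\cite[Chapters~20--25]{Livre1}.

\begin{fact}
\label{f:1}
Let $A$ and $B$ be maximally monotone operators on $\KK$. Then the
following hold:
\begin{enumerate}
\item
\label{f:closed}
$F_A$ represents $A$, and the values of $A$ are closed and convex. If
$x_n^*\in Ax_n$, $x_n\to x$, and $x_n^*\weakly x^*$, then $x^*\in Ax$.
\item
\label{f:minty}
A monotone operator $M$ on $\KK$ is maximal if and only if
$\ran(\Id+M)=\KK$. Every nonexpansive operator from $\KK$ to $\KK$ is
the reflected resolvent of a maximally monotone operator.
\item
\label{f:int}
$\inte\conv\dom A\subset\dom A$, and $A$ is locally bounded on
$\inte\dom A$.
\item
\label{f:sum}
{\rm\cite{Rock70,Simo05}} Let $\Pi\colon(x,x^*)\mapsto x$. If
$0\in\inte\Pi(\dom F_A-\dom F_B)$, and in particular if
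$\dom A\cap\inte\dom B\neq\varnothing$, then $A+B$ is maximally
monotone.
\item
\label{f:comp}
If $L\colon\HH\to\KK$ is linear and bounded and
$\bigcup_{\lambda>0}\lambda(\ran L-\dom A)=\KK$, then $L^*AL$ is
maximally monotone.
\item
\label{f:bh}
{\rm(Br\'ezis--Haraux)}
$\inte\ran(J_A+J_B)=\inte(\ran J_A+\ran J_B)$.
\item
\label{f:kv}
{\rm(Kirszbraun--Valentine \cite{Vale45})} A nonexpansive operator
from a subset of $\KK$ to $\GG$ has a nonexpansive extension to $\KK$.
\item
\label{f:bw}
{\rm\cite[Fact~5.6 and Theorem~5.7]{Baus09}} Let $M$ be a monotone
operator on $\KK$ with a nonempty graph, and set
$\psi\colon(x,x^*)\mapsto F_M^*(x^*,x)$. Then the points
$z\in\KK\oplus\KK$ such that
\[
2q(z)=\min_{w\in\KK\oplus\KK}\big(F_M(z-w)+\psi(z+w)+\|w\|^2\big)
\]
form the graph of a maximally monotone extension of $M$.
\end{enumerate}
\end{fact}

The next proof averages countably many nonexpansive extensions. This
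device appears, for compact subsets of Euclidean spaces, in
\cite[Proposition~4.4]{Kirc15}.

\begin{lemma}
\label{l:ext}
Let $M\colon\KK\to 2^{\KK}$ be representable, with a nonempty graph,
and set $E=\ran(\Id+M)$. Then there exists a nonexpansive
$(G,\rho)\colon\KK\to\KK\oplus\RR$ such that $G|_E=R_M$ and
$\rho^{-1}(\{0\})=E$.
\end{lemma}
\begin{proof}
Let $h$ represent $M$, and let $\psi$ and the extension
$\widetilde{M}$ be as in Fact~\ref{f:1}\ref{f:bw}. The function $\psi$
is the largest lower semicontinuous convex function which minorizes
$q$ on $\gra M$. Hence $F_M\leq\psi$ and $q\leq h\leq\psi$. Let
$z\in\gra\widetilde{M}$. For some $w$,
\begin{equation}
2q(z)=F_M(z-w)+\psi(z+w)+\|w\|^2\geq 2F_M(z)+\|w\|^2.
\end{equation}
If $F_M(z)\geq q(z)$, then $w=0$ and $\psi(z)=q(z)$. This forces
$h(z)=q(z)$, that is, $z\in\gra M$. Thus $F_M<q$ on
$\gra\widetilde{M}\smallsetminus\gra M$. Set $R=R_{\widetilde{M}}$. In
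view of \eqref{e:fitz} and of the identity
$\|x+x^*\|^2-\|x-x^*\|^2=4q(x,x^*)$, we have shown that
\begin{equation}
(\forall p\in\KK\smallsetminus E)\quad
\nu(p)=\inf_{e\in E}\big(\|p-e\|^2-\|Rp-Re\|^2\big)>0.
\end{equation}
For $n\geq 1$, set $E_n=\menge{p\in\KK\smallsetminus E}{\nu(p)\geq
1/n^2}$. The operator which equals $(R,0)$ on $E$ and $(R,1/n)$ on
$E_n$ is nonexpansive. Let $(G_n,\rho_n)$ be a nonexpansive extension
of it to $\KK$, and set
$(G,\rho)=\sum_{n\geq 1}2^{-n}(G_n,|\rho_n|)$. The series converges
because the nonexpansive operators $(G_n,|\rho_n|)$ all agree on
$E\neq\varnothing$. Its sum is nonexpansive and equals $(R_M,0)$ on
$E$, while $\rho>0$ on $\bigcup_nE_n=\KK\smallsetminus E$.
\end{proof}

The following rigidity result identifies the monotone summands of the
subdifferential of an $\ell^1$ penalty. It extends the classical fact
that the convex Minkowski summands of a parallelotope are
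parallelotopes with parallel edges.

\begin{lemma}
\label{l:rigid}
Let $V$ be a dense vector subspace of $\KK$, let $(u_k)_{k\in J}$ be
vectors in $\KK$, and let $(e_k)_{k\in J}$ be vectors in $V$ such that
$\scal{e_k}{u_k}>0$ and $\scal{e_k}{u_l}=0$ for $l\neq k$. Suppose
that, for every $v\in V$, the set
$J(v)=\menge{k\in J}{\scal{v}{u_k}\neq 0}$ is finite. Let
$(\delta_k)_{k\in J}$ be nonnegative numbers, let $p\in\KK$, set
\begin{equation}
O=\menge{x\in p+V}{(\forall k\in J)\;|\scal{x}{u_k}|>\delta_k}
\quad\text{and}\quad\sigma_k(x)=\sign\scal{x}{u_k},
\end{equation}
and suppose that $p\in O$. Let $b\colon O\to\KK$ be such that
\begin{equation}
\label{e:two}
(\forall x\in O)(\forall y\in O)\quad
0\leq\scal{x-y}{bx-by}\leq
\sum_{k\in J}\big(\sigma_k(x)-\sigma_k(y)\big)\scal{x-y}{u_k}.
\end{equation}
Then there exist an affine mapping $a\colon p+V\to\KK$ and
$\theta\in[0,1]^J$ such that
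\begin{equation}
(\forall x\in O)\quad
bx=a(x)+\sum_{k\in J}\theta_k\big(\sigma_k(x)-\sigma_k(p)\big)u_k.
\end{equation}
\end{lemma}
\begin{proof}
Let $\Sigma$ be the set of families of signs which differ from
$\sigma(p)$ at finitely many indices. The sets
$O_\sigma=\menge{x\in O}{\sigma(x)=\sigma}$, $\sigma\in\Sigma$, are
nonempty and convex, and they partition $O$. If $x\in O_\sigma$ and
$v\in V$, then $x+tv\in O_\sigma$ for small $|t|$.

Fix $\sigma\in\Sigma$. By \eqref{e:two}, $\scal{x-y}{bx-by}=0$ for $x$
and $y$ in $O_\sigma$. Take $x$, $y$, and $z$ in $O_\sigma$ and
$t\in[0,1]$, and set $x_t=(1-t)x+ty$ and $c_t=(1-t)bx+tby$. Then
\begin{multline}
\scal{z-x_t}{bz-c_t}=(1-t)\scal{z-x}{bz-bx}+t\scal{z-y}{bz-by}\\
-t(1-t)\scal{x-y}{bx-by}=0=\scal{z-x_t}{bz-bx_t}.
\end{multline}
Thus $bx_t-c_t$ is orthogonal to $O_\sigma-x_t$, hence to $V$, and
$bx_t=c_t$. It follows that $b$ agrees on $O_\sigma$ with an affine
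mapping $a_\sigma\colon p+V\to\KK$, whose linear part $W_\sigma$
satisfies $(\forall v\in V)$ $\scal{v}{W_\sigma v}=0$.

Next, suppose that $\sigma$ and $\sigma'$ in $\Sigma$ differ only at
$k$, with $\sigma_k=-1$ and $\sigma_k'=1$. Set $g=a_{\sigma'}-a_\sigma$,
$W=W_{\sigma'}-W_\sigma$, and $V_k=V\cap\{u_k\}^\perp$. Moving a point
of $O_\sigma$ along $e_k$, we obtain $z\in p+V$ such that
$\scal{z}{u_k}=0$ and $\sigma_l\scal{z}{u_l}>\delta_l$ for $l\neq k$.
Take $v\in V$ such that $\scal{v}{u_k}>\delta_k$, and call $w\in V_k$
\emph{adapted} if $\sigma_l\scal{w}{u_l}\geq|\scal{v}{u_l}|$ for every
$l\neq k$. Every $w\in V_k$ is the difference of two adapted vectors,
namely $w+w_0$ and $w_0$, where $w_0$ is a large positive multiple of
$\sum_{l\in(J(v)\cup J(w))\smallsetminus\{k\}}\sigma_le_l$. If $w$ is
adapted and $t\geq 1$, then $z+tw+v\in O_{\sigma'}$ and
$z+tw-v\in O_\sigma$. For these two points, \eqref{e:two} reads
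\begin{equation}
0\leq\scal{v}{g(z)}+t\scal{v}{Ww}\leq 2\scal{v}{u_k}.
\end{equation}
Letting $t\to\pinf$, we get $\scal{v}{Ww}=0$ for every adapted $w$,
hence for every $w\in V_k$, and
\begin{equation}
\label{e:jump}
0\leq\scal{v}{g(z)}\leq 2\scal{v}{u_k}.
\end{equation}
The admissible vectors $v$ span $V$, and therefore $W=0$ on $V_k$.
Since $W$ is skew, $We_k$ is orthogonal to $V_k$ and to $e_k$, hence
to $V$. Thus $W=0$ and $g$ is constant. In \eqref{e:jump}, $v$ can be
replaced by any point of $v+V_k$. Hence $g$ is orthogonal to $V_k$
and, as $V$ is dense, it is a multiple of $u_k$. By \eqref{e:jump},
$g\in[0,2]u_k$.

Any two elements of $\Sigma$ are joined by finitely many changes of one
sign. Hence $a_\sigma-a_{\sigma(p)}$ is a constant of the form
$\sum_k\gamma_k(\sigma)u_k$. The sum is finite, and its coefficients
are unique because the $u_k$ are linearly independent. Changing
$\sigma_l$ leaves $\gamma_k$ unchanged for $k\neq l$. Therefore
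$\gamma_k(\sigma)$ depends only on $\sigma_k$, and it equals
$\theta_k(\sigma_k-\sigma_k(p))$ for some $\theta_k\in[0,1]$. It
remains to set $a=a_{\sigma(p)}$.
\end{proof}

The last lemma uses a standard rounding argument from discrepancy
theory; see, e.g., \cite{Beck81}.

\begin{lemma}
\label{l:round}
Let $(J_i)_{1\leq i\leq m}$ be a partition of a finite set $J$ and let
$(\theta_k)_{k\in J}$ be vectors in $[0,1]^{m-1}$. Then there exist
$\tau\in\{-1,1\}^J$ and $i\in\{1,\ldots,m\}$ such that $\tau=1$ on
$J_i$ and $\|\sum_{k\in J}\tau_k\theta_k\|_\infty\leq m-1$.
\end{lemma}
\begin{proof}
The $m$ vectors $\sum_{k\in J_l}\theta_k$ of $\RR^{m-1}$ are linearly
dependent. We can normalize the coefficients $(\xi_l)_{1\leq l\leq m}$
of a dependence so that $\max_l|\xi_l|=\xi_i=1$ for some $i$. The
polytope
\begin{equation}
\bigg\{\sigma\in[-1,1]^J~\bigg|~\sigma=1\;\:\text{on}\;\:J_i
\;\:\text{and}\;\:\sum_{k\in J}\sigma_k\theta_k=0\bigg\}
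\end{equation}
contains the family which equals $\xi_l$ on each $J_l$. Let $\sigma$
be one of its extreme points. The vectors $\theta_k$ such that
$|\sigma_k|<1$ are linearly independent, and there are thus at most
$m-1$ of them. Let $\tau_k$ be a point of $\{-1,1\}$ nearest to
$\sigma_k$. Then $\|\sum_k\tau_k\theta_k\|_\infty
\leq\sum_k|\tau_k-\sigma_k|\leq m-1$.
\end{proof}

\end{document}
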